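\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf How Much Can Parameter Expansion Slow Down Coordinate Descent for Logistic Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameter-expanded ECME (PX-ECME) algorithm of Henderson and Ouyang follows each P\'olya-Gamma EM update for logistic regression with an optimal rescaling of the coefficient vector. The rescaling never lowers the likelihood, and after a full M-step it never worsens the rate of convergence. We ask whether the same is true for their coordinate descent version of the algorithm. It is not. With $p$ coefficients, the largest factor by which the rescaling can multiply the relaxation time is asymptotic to $p^{3}/(2\pi^{2})$, whether it is applied once per cycle or after smaller blocks of coordinates. The upper bound allows arbitrary weights and an elastic net penalty, and the lower bound uses unweighted, unpenalized binary data. We also show that the worst-case ratio of the numbers of cycles needed to reduce a small error by a factor $\delta$ is of order $p^{2}\min\{p,\log(1/\delta)\}$. A slowdown of order $p^{2}$ already occurs with an intercept and uncorrelated, uncentered covariates. The same sharp bounds describe the effect of adding one exact line search to the Gauss--Seidel method, or one redundant equation to the Kaczmarz method.
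\end{abstract}

\section{Introduction}

The P\'olya-Gamma representation of the logistic likelihood \citep{Polson2013} leads to an EM algorithm whose M-step is a weighted least squares problem \citep{Scott2013,Jaakkola2000}. Building on the ECME algorithm \citep{Liu1994} and on parameter expansion \citep{Liu1998}, \citet{Henderson2023} accelerate it by multiplying each update by the scalar that maximizes the observed-data likelihood. Their Theorem 1 states that, without a penalty, the resulting PX-ECME algorithm converges at least as fast as EM.

With an $L_{1}$ penalty it is customary to update one coefficient at a time \citep{Friedman2010}. Henderson and Ouyang therefore also propose a coordinate descent version of PX-ECME, which rescales after every $k$ coordinate updates. They report modest gains, suggest experimenting with $k$, and leave its rate of convergence unexamined. The rescaling is an exact maximization of the objective along a line, so one might expect that at worst it wastes the time needed to compute it. Can it slow convergence, and if so by how much?

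There are precedents for anomalies in cyclic algorithms. \citet{Meng1994} showed that natural orderings among the rates of EM, ECM and multicycle ECM can fail, and \citet{Roberts1997} showed that blocking can slow a Gaussian Gibbs sampler. The sharp quantitative comparisons we know of concern the order of the updates. \citet{Sun2021} proved that cyclic coordinate descent can be slower than randomized coordinate descent by a factor of order $p^{2}$, and \citet{Gaitonde2024} obtained sharp comparisons of this type for Gibbs samplers. The latter authors also bound the effect of inserting extra projections into a cycle, as measured by the operator norm. That norm cannot detect the effect studied here, because appending a projection to a cycle never increases it. The rate of convergence is a spectral radius, and we know of no earlier sharp bound on how much an extra step can worsen it.

In this article we determine the worst-case slowdown, including its leading constant. It is $\{1+o(1)\}p^{3}/(2\pi^{2})$ for every block size $k$. In the worst case, one added line search thus costs more than the factor $p^{2}$ that separates the cyclic and random orders in the example of Sun and Ye.

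Section \ref{sec:review} recalls the two algorithms. Section \ref{sec:rates} states the main results and relates them to other iterative methods. Section \ref{sec:examples} gives a recipe for slow problems and two explicit examples, and Section \ref{sec:disc} discusses the scope of the results. Proofs are in the appendices.

\section{Review of PX-ECME Coordinate Descent for Logistic Regression}\label{sec:review}

Let $y_{i}$ be the number of successes in $m_{i}$ trials, with covariate vector $x_{i}\in\R^{p}$ and weight $s_{i}\geq0$. The objective is $p\ell(\beta)=\ell(\beta)-\lambda_{1}\|\beta\|_{1}-\tfrac{\lambda_{2}}{2}\|\beta\|^{2}$, where $\lambda_{1},\lambda_{2}\geq0$ and
\[
\ell(\beta)=\sum_{i=1}^{n}s_{i}\big\{y_{i}x_{i}^{T}\beta-m_{i}\log(1+e^{x_{i}^{T}\beta})\big\}.
\]
Write $X$ for the design matrix, $S=\diag(s_{i})$ and $u_{i}=y_{i}-m_{i}/2$. The EM weights and the Newton--Raphson weights are
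\[
W(\beta)=\diag\Big\{\frac{m_{i}\tanh(x_{i}^{T}\beta/2)}{2x_{i}^{T}\beta}\Big\},\qquad
R(\beta)=\diag\Big\{\frac{m_{i}}{4\cosh^{2}(x_{i}^{T}\beta/2)}\Big\},
\]
with $W_{ii}=m_{i}/4$ when $x_{i}^{T}\beta=0$. Their ratio is $W_{ii}/R_{ii}=\sinh(x_{i}^{T}\beta)/(x_{i}^{T}\beta)\geq1$. An E-step at $\bar\beta$ produces the function
\[
Q(\beta|\bar\beta)=\beta^{T}X^{T}Su-\tfrac12\beta^{T}X^{T}SW(\bar\beta)X\beta-\lambda_{1}\|\beta\|_{1}-\tfrac{\lambda_{2}}{2}\|\beta\|^{2}.
\]
Since $\nabla\ell(\beta)=X^{T}S\{u-W(\beta)X\beta\}$, the difference $Q(\cdot|\bar\beta)-p\ell$ has zero gradient at $\bar\beta$.

Fix a partition of $\{1,\ldots,p\}$ into blocks of consecutive indices. Algorithm \ref{alg:px} is Algorithm 4 of \citet{Henderson2023}, written in terms of the product $\beta=\alpha\theta$ of their expanded parameters. Their blocks have a common size $k$, except possibly the last. We call Algorithm \ref{alg:px} PX, and we call the same algorithm without line 5 CD. The two are always compared on the same partition.

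\begin{algorithm}[ht]
\caption{(One cycle of PX-ECME coordinate descent).}\label{alg:px}
\begin{algorithmic}[1]
\For{each block, in increasing order}
\State Set $\bar\beta\leftarrow\beta$ and compute $W(\bar\beta)$.
\For{each $j$ in the block, in increasing order}
\State Maximize $Q(\beta|\bar\beta)$ over $\beta_{j}$, holding the other coefficients fixed.
\EndFor
\State Set $\beta\leftarrow\hat\rho\beta$, where $\hat\rho=\argmax_{\rho\in\R}p\ell(\rho\beta)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\beta^{*}$ maximize $p\ell$. Call coordinate $j$ \emph{inactive} if $\lambda_{1}>0$ and $\beta_{j}^{*}=0$, and active otherwise. We call the problem \emph{regular} if $\beta^{*}$ exists and is nonzero, $|\partial_{j}\ell(\beta^{*})|<\lambda_{1}$ for every inactive $j$, and $X^{T}SX+\lambda_{2}I$ is positive definite on the active coordinates. For a regular problem, one cycle started near $\beta^{*}$ sets the inactive coefficients to zero, and they stay at zero while the iterates are near $\beta^{*}$. After that, a block with no active coordinate has no effect. We therefore delete the inactive coordinates, so that $p$ denotes the number of active coefficients and $p\ell$ is smooth near $\beta^{*}$.

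\section{Rate of Convergence with and without Parameter Expansion}\label{sec:rates}

\subsection{The Two Jacobian Matrices}

The observed-data and complete-data information matrices are
\[
V=X^{T}SR(\beta^{*})X+\lambda_{2}I,\qquad E=X^{T}SW(\beta^{*})X+\lambda_{2}I,
\]
and $E\succeq V\succ0$. We write $\|e\|_{V}=(e^{T}Ve)^{1/2}$, and use the same symbol for the induced matrix norm. Put
\[
w=\beta^{*}/\|\beta^{*}\|_{V},\qquad v=Vw,\qquad P=I-wv^{T},\qquad \tilde V=V-vv^{T}.
\]
Then $P$ is the $V$-orthogonal projection with kernel spanned by $\beta^{*}$, and $\tilde V=VP=P^{T}VP$. For a square matrix $A$, let $\tri(A)$ be its lower triangular part, diagonal included, and let $\bd(A)$ be its block diagonal part for the chosen partition. Define
\[
N=\tri\{V+\bd(E-V)\},\qquad \tilde N=\tri\{\tilde V+\bd(E-\tilde V)\}.
\]

\begin{proposition}\label{prop:jac}
For a regular problem, let $J_{CD}$ and $J_{PX}$ be the Jacobians at $\beta^{*}$ of one cycle of CD and of PX. Then $PJ_{PX}=J_{PX}$,
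\[
J_{CD}=I-N^{-1}V,\qquad\text{and}\qquad J_{PX}\,e=P(I-\tilde N^{-1}\tilde V)e\quad\text{whenever }Pe=e.
\]
Moreover, $\|J_{CD}\|_{V}<1$ and $\|J_{PX}\|_{V}<1$.
\end{proposition}

The rates of convergence $r_{CD}$ and $r_{PX}$ are the spectral radii of these Jacobians. We compare the \emph{relaxation times}
\[
\tau_{CD}=\frac{1}{1-r_{CD}},\qquad \tau_{PX}=\frac{1}{1-r_{PX}}.
\]
For a slowly converging iteration, the relaxation time is proportional to the eventual number of cycles per digit of accuracy. For a given partition, both times are functions of $V$, $E$ and the direction of $\beta^{*}$. They are defined and continuous for all $E\succeq V\succ0$, and do not change when $V$ and $E$ are multiplied by a common constant.

\subsection{The Worst-Case Slowdown}

With a full M-step, the EM Jacobian $J=I-E^{-1}V$ is self-adjoint for the $V$-inner product. Its spectral radius then equals $\|J\|_{V}$, which bounds the spectral radius of $PJ$. This is why rescaling cannot slow EM. A cyclic sweep is not self-adjoint, and the next two theorems show what is lost.

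\begin{theorem}\label{thm:upper}
For every regular problem and every partition,
\[
\tau_{PX}\;\leq\;\frac{p+1}{2\sin^{2}\{\pi/(p+2)\}}\,\tau_{CD}+\frac{(p+1)^{2}}{2}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_{0}$ such that, for all sufficiently large $p$ and every partition, some regular problem with binary responses, unit weights and no penalty has $\tau_{CD}\geq2$ and
\[
\tau_{PX}\;\geq\;(1-c_{0}p^{-1/3})\,\frac{p^{3}}{2\pi^{2}}\,\tau_{CD}.
\]
If there is a single block, the problem can be chosen so that every fitted probability is $1/3$ or $2/3$.
\end{theorem}

Since $\tau_{CD}\geq1$ always, the two theorems give, uniformly over partitions,
\begin{equation}\label{eq:main}
\sup\frac{\tau_{PX}}{\tau_{CD}}=\{1+o(1)\}\,\frac{p^{3}}{2\pi^{2}}\qquad(p\to\infty),
\end{equation}
where the supremum is over regular problems with $p$ active coefficients.

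The bound is the product of two effects. First, the asymmetry of a cyclic sweep can make $\tau_{CD}$ smaller, by a factor of up to $(p+1)/2$, than the largest eigenvalue of $V^{-1}(N+N^{T})/2$ would suggest. The rescaling can remove this advantage. Second, a sweep can mostly rotate the error, shrinking it very little. The rescaling can undo the rotation in every cycle, which costs a further factor of up to about $p^{2}/\pi^{2}$. Theorem \ref{thm:lower} shows that both effects can be at full strength in one problem.

\subsection{Number of Cycles at a Fixed Tolerance}

The spectral radius of a non-normal matrix may govern its powers only after many steps. We therefore also compare
\[
t_{CD}(\delta)=\min\{t:\|J_{CD}^{t}\|_{V}\leq\delta\},\qquad t_{PX}(\delta)=\min\{t:\|J_{PX}^{t}\|_{V}\leq\delta\}.
\]
Near the optimum, $p\ell(\beta^{*})-p\ell(\beta)\sim\frac12\|\beta-\beta^{*}\|_{V}^{2}$. These are thus the numbers of cycles needed to reduce the gap in the objective by a factor $\delta^{2}$, for the worst starting values tending to $\beta^{*}$.

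\begin{theorem}\label{thm:cycles}
There are absolute constants $c_{1},c_{2}>0$ with the following properties, for every partition. Each regular problem with $\tau_{CD}\geq2$ satisfies
\[
t_{PX}(\delta)\leq c_{2}\,p^{2}\min\{p,\log(1/\delta)\}\,t_{CD}(\delta)\qquad\text{for all }0<\delta\leq1/2.
\]
For all sufficiently large $p$, the problem in Theorem \ref{thm:lower} satisfies
\[
t_{PX}(\delta)\geq c_{1}\,p^{2}\min\{p,\log(1/\delta)\}\,t_{CD}(\delta)\qquad\text{for all }0<\delta\leq1/2.
\]
\end{theorem}

A slowdown of order $p^{2}$ can therefore be seen at any fixed tolerance, while the full factor $p^{3}$ requires of order $p$ digits of accuracy.

\subsection{Connections to the Gauss--Seidel, Kaczmarz and Gibbs Iterations}

The proofs of the upper bounds use only $E\succeq V\succ0$, and the lower bounds are first obtained with $E=V$. When $E=V$ and there is a single block, $J_{CD}$ is the Gauss--Seidel iteration matrix of $V$, and $J_{PX}=PJ_{CD}$ adds one exact line search in the fixed direction $w$. Hence \eqref{eq:main} and Theorem \ref{thm:cycles} also hold for this pair of linear solvers.

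After the change of variables $e\mapsto V^{1/2}e$, the matrix $J_{CD}$ becomes a product of orthogonal projections onto $p$ hyperplanes with arbitrary linearly independent normals, and $P$ becomes the projection onto one more hyperplane. So appending one redundant equation to a nonsingular $p\times p$ system can multiply the relaxation time of the cyclic Kaczmarz method by $\{1+o(1)\}p^{3}/(2\pi^{2})$, and by no more.

The same matrices govern the systematic scan Gibbs sampler for a Gaussian distribution with precision matrix $V$ \citep{Roberts1997}, without and with an additional Gibbs move along $w$. In two-block data augmentation, by contrast, an added parameter expansion step does no harm \citep{Hobert2008}.

\section{Examples}\label{sec:examples}

\subsection{A Recipe for Slow Problems}

Our examples perturb the rank-one matrix $\one\one^{T}$. So does the example of \citet{Sun2021}, where the perturbation is a multiple of the identity. Here the perturbation is chosen to make CD unusually fast.

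Let $C=\tri(\one\one^{T})$ and $\cH=\{f\in\R^{p}:\one^{T}f=0\}$. For every $f\in\R^{p}$,
\begin{equation}\label{eq:C}
2f^{T}Cf=\|f\|^{2}+(\one^{T}f)^{2}.
\end{equation}
Call $f_{1},\ldots,f_{q}\in\cH$ a \emph{triangular system} if the matrix $M=(f_{i}^{T}Cf_{j})$ is lower triangular with unit diagonal. For such a system with $q=p-1\geq2$ and a unit vector $b\in\R^{p-1}$, define
\[
T(b)=\max\big\{1/\re\zeta:\ \zeta\text{ is a nonzero eigenvalue of }M^{-1}(I-bb^{T})\big\}.
\]
These eigenvalues have positive real parts, as shown in Appendix \ref{app:lower}.

\begin{proposition}\label{prop:recipe}
Fix a partition.
\begin{enumerate}
\item[(a)] Let the columns of the $p\times(p-1)$ matrix $F$ form a triangular system, and let $B\succeq0$ satisfy $F^{T}BF=I$. If $E=V=\one\one^{T}+\varepsilon B$ and $\beta^{*}$ is parallel to $Fb$, then $\varepsilon\tau_{CD}\to1$ and $\liminf\varepsilon\tau_{PX}\geq T(b)$ as $\varepsilon\downarrow0$.
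\item[(b)] Let $f_{1},\ldots,f_{q}$ be any triangular system, let $0\neq z\in\cH$, and suppose that
\[
\Gamma=\frac{\sum_{j=1}^{q}(f_{j}^{T}Cz)^{2}}{z^{T}Cz}>1.
\]
Then for every $\Gamma'<\Gamma$ there is a regular problem with binary responses, unit weights and no penalty for which $\tau_{CD}\geq2$ and $\tau_{PX}\geq\Gamma'\tau_{CD}$. With a single block, all its fitted probabilities can be taken to be $1/3$ or $2/3$.
\end{enumerate}
\end{proposition}

If the form $f^{T}Cg$ were symmetric, a triangular system would be orthonormal for it, and Bessel's inequality would give $\Gamma\leq1$. The slowdown measures the failure of that inequality.

\subsection{An Intercept and Uncentered Covariates}

Consider an intercept followed by $p-1$ covariates that take the values $1\pm\sqrt\varepsilon$ in a balanced orthogonal design with $n$ points. Then $X^{T}X=n(\one\one^{T}+\varepsilon B)$ with $B=\diag(0,1,\ldots,1)$. Any $\beta^{*}$ is the maximum likelihood estimate when each design point is entered as a success with weight $\expit(x_{i}^{T}\beta^{*})$ and as a failure with the complementary weight. As $\beta^{*}\to0$ along a ray, both $V$ and $E$ tend to $\frac n4(\one\one^{T}+\varepsilon B)$.

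Let $\mathbf{e}_{j}$ denote the coordinate vectors. The vectors $f_{j}=\mathbf{e}_{j+1}-\mathbf{e}_{1}$, $1\leq j\leq p-1$, form a triangular system with $F^{T}BF=I$ and $M=(I-Z)^{-1}$, where $Z$ has ones on the first subdiagonal and zeros elsewhere. The coefficient vector $Fb$ has slopes $b$ and average linear predictor zero. By Proposition \ref{prop:recipe}(a), the slowdown is at least $T(b)$ in the limit where first $\beta^{*}\to0$ along $Fb$ and then $\varepsilon\to0$.

\begin{proposition}\label{prop:intercept}
In this design, slopes $b_{j}\propto\cos(\pi j/p)$ give $T(b)\geq\{1-\cos(\pi/p)\}^{-1}$ for every $p\geq3$. If instead $b$ is uniformly distributed on the unit sphere, then for every $\alpha>0$ there is a $c>0$ such that $\Pr\{T(b)\geq cp\}\geq1-\alpha$ for all large $p$.
\end{proposition}

The case $p=3$, with $\beta^{*}$ parallel to $(0,1,-1)$, can be followed by hand. Up to $O(\varepsilon^{2})$, a sweep sends the errors $(e_{2},e_{3})$ in the two slopes to
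\[
\big(e_{2}-\varepsilon e_{2},\;e_{3}-\varepsilon(e_{3}-e_{2})\big),
\]
so $\tau_{CD}\sim1/\varepsilon$. The rescaling replaces both errors by their average. When the two errors are equal, the next sweep reduces only the first, and so $\tau_{PX}\sim2/\varepsilon$.

\subsection{An Explicit Cubic Example}

The third power of $p$ appears when the role of the intercept is spread over many coordinates. Let $3\leq a<p$. Define $g\in\R^{p}$ by $g_{i}=\sin(2\pi i/a)$ for $i\leq a$ and $g_{i}=0$ otherwise, and put
\[
f_{0}=\frac1a\sum_{i=1}^{a}\mathbf{e}_{i}+\frac{\sqrt{2(a-1)}}{a}\,g,\qquad f_{j}=\mathbf{e}_{a+j}-f_{0}\quad(1\leq j\leq p-a).
\]
Since $\one^{T}g=0$ and $\|g\|^{2}=a/2$, we have $\one^{T}f_{0}=\|f_{0}\|=1$, and $f_{0}^{T}Cf_{0}=1$ by \eqref{eq:C}. It follows that $f_{i}^{T}Cf_{j}=C_{a+i,a+j}$ for $i,j\geq1$, so $f_{1},\ldots,f_{p-a}$ is a triangular system. For $z=C^{-1}g\in\cH$ we get $(f_{j}^{T}Cz)^{2}=(a-1)/2$ and $z^{T}Cz=a\sin^{2}(\pi/a)$. Therefore
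\[
\Gamma=\frac{(p-a)(a-1)}{2a\sin^{2}(\pi/a)}.
\]
With $a\approx2p/3$ this is asymptotically $4/27$ of the worst case \eqref{eq:main}. For $p=200$, the intercept design gives a limiting slowdown above $8{,}100$, the present example gives one above $59{,}000$, and Theorem \ref{thm:upper} excludes any slowdown above $436{,}000$. The proof of Theorem \ref{thm:lower} recovers the missing constant by spreading the analogue of $f_{0}$ over essentially all coordinates while retaining almost $p$ vectors $f_{j}$.

\section{Discussion}\label{sec:disc}

We have shown that the guarantee for PX-ECME with a full M-step does not carry over to its coordinate descent version. The worst-case loss is asymptotic to $p^{3}/(2\pi^{2})$, and tuning the block size does not change it.

These results are local, as is the rate comparison of \citet{Henderson2023}. They do not describe the trajectory from a particular distant starting value such as zero. The slow examples also have nearly collinear columns, so they are consistent with the modest gains that those authors observed. We have not determined the exact supremum for a fixed $p$, and we do not claim that the error term $p^{-1/3}$ is optimal.

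The guarantee can be restored by the classical device of symmetrizing the sweep. Suppose a cycle consists of one E-step, a forward sweep, a backward sweep and one rescaling. Without the rescaling, the Jacobian is $I-N^{-T}DN^{-1}V$, where $N=\tri(E)$ and $D$ is the diagonal part of $E$. This matrix is self-adjoint for the $V$-inner product, so the rescaling cannot increase its spectral radius. The comparison here is with the symmetric sweep, which may itself be slower than the forward sweep.

\appendix

\section{Proof of Proposition \ref{prop:jac} and Theorem \ref{thm:upper}}

Throughout, $D$ is the diagonal part of $E$, and $e^{H}$ is the conjugate transpose of $e$. Each of $N$ and $\tilde N$ is the lower triangular part of a positive semi-definite matrix with diagonal $D$. In particular,
\begin{equation}\label{eq:basic}
N+N^{T}\succeq D+V,\qquad \tilde N+\tilde N^{T}\succeq D+\tilde V,\qquad |\tilde N_{ij}|\leq(D_{ii}D_{jj})^{1/2}.
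\end{equation}
Let $\Sigma=(N+N^{T})/2$ and $\tilde\Sigma=(\tilde N+\tilde N^{T})/2$, and let $h$ be the largest eigenvalue of $V^{-1}\Sigma$.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:jac}.}
Near $\beta^{*}$, the gradient of $Q(\cdot|\bar\beta)$ is $\nabla p\ell(\bar\beta)-E(\bar\beta)(\beta-\bar\beta)$, where $E(\bar\beta)=X^{T}SW(\bar\beta)X+\lambda_{2}I$. The coordinate updates in a block $G$ therefore add $\tri\{E(\bar\beta)_{GG}\}^{-1}\nabla_{G}\,p\ell(\bar\beta)$ to $\bar\beta_{G}$. At $\beta^{*}$, the function $p\ell$ has gradient zero and Hessian $-V$. So the Jacobian of this step maps $e$ to $e-d$, where $d$ is supported on $G$ and
\begin{equation}\label{eq:block}
\tri(E_{GG})d_{G}=(Ve)_{G}.
\end{equation}
The scalar $\hat\rho(\beta)$ solves $\beta^{T}\nabla p\ell(\hat\rho\beta)=0$ and equals $1$ at $\beta^{*}$. By the implicit function theorem its derivative there in the direction $e$ is $-\beta^{*T}Ve/\beta^{*T}V\beta^{*}$. Hence the rescaling has Jacobian $P$, and $PJ_{PX}=J_{PX}$.

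Now start a cycle from the error $e$, and collect the corrections from all blocks in one vector $d$. Let $d_{<}$ be the part of $d$ that comes from the blocks before $G$. In CD, the error on reaching $G$ is $e-d_{<}$, and the equations \eqref{eq:block} combine to $Nd=Ve$. In PX with $Pe=e$, the error on reaching $G$ is $P(e-d_{<})$. Since $VP=\tilde V$, the equations combine to $\tilde Nd=\tilde Ve$, and the final error is $P(e-d)$.

Finally, a step \eqref{eq:block} decreases $\|e\|_{V}^{2}$ by $d^{T}(D+E-V)d$. Thus each block step, and also $P$, strictly decreases the norm of any vector that it moves. A cycle preserves $\|e\|_{V}$ only if every step fixes $e$, which forces $Ve=0$. \hfill$\square$

\medskip
Theorem \ref{thm:upper} rests on two lemmas, one for each effect described after \eqref{eq:main}. With $p$ in place of $(p+1)/2$, the first lemma would follow from comparing traces, an argument familiar from nonreversible diffusions \citep{Lelievre2013}. The sharp constant uses the triangular structure of $N$.

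\begin{lemma}\label{lem:trace}
$h\leq\frac{p+1}{2}\,\tau_{CD}$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\mu_{1}\geq\cdots\geq\mu_{p}>0$ be the moduli of the eigenvalues of $V^{-1}N=(I-J_{CD})^{-1}$, so that $\mu_{1}\leq\tau_{CD}$. This matrix is similar to the product
\[
(\Sigma^{1/2}V^{-1}\Sigma^{1/2})(\Sigma^{-1/2}N\Sigma^{-1/2}).
\]
The first factor is positive definite, with eigenvalues $h=h_{1}\geq\cdots\geq h_{p}$. The second is the identity plus a skew-symmetric matrix, so its singular values satisfy $\sigma_{1}\geq\cdots\geq\sigma_{p}\geq1$. We use three facts.

First, $\sum_{j}h_{j}=\tr(V^{-1}\Sigma)=\tr(V^{-1}N)\leq\sum_{j}\mu_{j}$.

Second, the inequalities of Weyl and Horn \citep[Theorems 3.3.2 and 3.3.4]{Horn1991} give $\prod_{j\leq l}\mu_{j}\leq\prod_{j\leq l}h_{j}\sigma_{j}$ for every $l$. Because the $\mu_{j}$ are positive and nonincreasing, summation by parts yields $\sum_{j}\mu_{j}\log(h_{j}\sigma_{j}/\mu_{j})\geq0$.

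Third, $2\Sigma=D^{1/2}(I+A)D^{1/2}$ for a positive semi-definite $A$ with unit diagonal. Since $\det N=\det D$ and $\det(I+A)\geq1+\tr A$,
\[
\prod_{j}\frac{\sigma_{j}}{2}=\frac{\det N}{\det(2\Sigma)}=\frac{1}{\det(I+A)}\leq\frac{1}{p+1}.
\]

Let $\psi(t)=t-1-\log t\geq0$. Using the three facts in turn, and $1+\log(\sigma_{j}/2)>0$ in the last step,
\begin{align*}
\mu_{1}\psi\Big(\frac{2h}{\mu_{1}}\Big)\leq\sum_{j}\mu_{j}\psi\Big(\frac{2h_{j}}{\mu_{j}}\Big)
&\leq\sum_{j}\mu_{j}\Big(1-\log\frac{2h_{j}}{\mu_{j}}\Big)\\
&\leq\sum_{j}\mu_{j}\Big(1+\log\frac{\sigma_{j}}{2}\Big)\leq\mu_{1}\{p-\log(p+1)\}.
\end{align*}
The right side is $\mu_{1}\psi(p+1)$, and $\psi$ is increasing on $[1,\infty)$. Hence $2h/\mu_{1}\leq p+1$. \hfill$\square$

\medskip
The second lemma is a quantitative relative of the fact that the numerical range of a product of orthogonal projections lies in a sector with vertex $1$ \citep{Delyon1999}. Its constant does not grow with the number of rescalings in a cycle.

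\begin{lemma}\label{lem:sector}
Let $\omega=\sin^{2}\{\pi/(p+2)\}$. For all $e,d\in\mathbb{C}^{p}$,
\[
\omega\,|e^{H}\tilde Nd|^{2}\leq(e^{H}\Sigma e)(d^{H}\tilde\Sigma d).
\]
\end{lemma}

\noindent\textbf{Proof.}
We first show that, for every partition and all $a,b\in\R^{p}$,
\begin{equation}\label{eq:scalar}
\omega\,\{a^{T}\bd(C)b\}^{2}\leq(a^{T}Ca)\,\{b^{T}\bd(C)b\}.
\end{equation}
Let $\xi=\bd(C)b$ be the vector of within-block partial sums of $b$. Put $\xi_{0}=0$ and $a_{0}=-\one^{T}a$. For any constant $c$ we have $a^{T}\xi=\sum_{j=0}^{p}a_{j}(\xi_{j}-c)$. By the Cauchy--Schwarz inequality and \eqref{eq:C},
\begin{equation}\label{eq:cs}
(a^{T}\xi)^{2}\leq2(a^{T}Ca)\min_{c}\sum_{j=0}^{p}(\xi_{j}-c)^{2}.
\end{equation}

Associate with each block $\{i,\ldots,j\}$ the closed walk $0,\xi_{i},\ldots,\xi_{j},0$. By \eqref{eq:C} applied to each block, the squared increments of all these walks add up to $2b^{T}\bd(C)b$. Among any three walks, two leave $0$ to values $\xi'$ and $\xi''$ with $\xi'\xi''\geq0$. Reverse one of these two, join it to the other, and replace the passage $\xi',0,\xi''$ by $\xi',\xi''$. This does not increase the sum of squared increments. Repeat until at most two walks remain, and concatenate them.

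The result is a cyclic sequence of length $L\in\{p+1,p+2\}$ that lists $\xi_{0},\ldots,\xi_{p}$, with $\xi_{0}$ possibly twice. The discrete Wirtinger inequality \citep{Fan1955} says that the squared increments of a cyclic sequence of length $L$ add up to at least $4\sin^{2}(\pi/L)$ times its sum of squared deviations from the mean. Therefore
\[
4\omega\min_{c}\sum_{j=0}^{p}(\xi_{j}-c)^{2}\leq2b^{T}\bd(C)b,
\]
and \eqref{eq:scalar} follows from \eqref{eq:cs}.

Now write the positive semi-definite matrix $\tilde V+\bd(E-V)$ as $\sum_{l}g_{l}g_{l}^{T}$. With $G_{l}=\diag(g_{l})$ and $G_{0}=\diag(v)$,
\[
N=\sum_{l\geq1}G_{l}CG_{l}+G_{0}CG_{0},\qquad \tilde N=\sum_{l\geq1}G_{l}CG_{l}+G_{0}\bd(C)G_{0}.
\]
For real $e$ and $d$, apply \eqref{eq:scalar} to $(G_{l}e,G_{l}d)$, using the one-block partition for $l\geq1$ and the given partition for $l=0$. Summing with the Cauchy--Schwarz inequality proves the lemma for real vectors. This bounds the spectral norm of the real matrix $\Sigma^{-1/2}\tilde N\tilde\Sigma^{-1/2}$, so the lemma holds for complex vectors too. \hfill$\square$

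\medskip\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
We may assume $r_{PX}>0$. Let $1-\zeta$ be an eigenvalue of $J_{PX}$ of modulus $r_{PX}$, with an eigenvector $e$ normalized by $e^{H}Ve=1$. Then $Pe=e$. Put $d=\tilde N^{-1}\tilde Ve$. Proposition \ref{prop:jac} gives $Pd=\zeta e$, and since $\tilde V=P^{T}VP$,
\[
e^{H}\tilde Nd=1,\qquad d^{H}\tilde Nd=\bar\zeta,\qquad d^{H}\tilde Vd=|\zeta|^{2}.
\]
Lemma \ref{lem:sector} now gives $\re\zeta\geq\omega/h$.

Let $\Delta=1-r_{PX}^{2}=2\re\zeta-|\zeta|^{2}$. By \eqref{eq:basic}, $\Delta=d^{H}(\tilde N+\tilde N^{T}-\tilde V)d\geq d^{H}Dd$, and
\[
|\zeta|\leq\sum_{i\geq j}(D_{ii}D_{jj})^{1/2}|d_{i}||d_{j}|\leq\frac{p+1}{2}\,d^{H}Dd\leq\frac{p+1}{2}\,\Delta.
\]
With $c=(p+1)^{2}/4$, it follows that $2\omega/h\leq\Delta+|\zeta|^{2}\leq\Delta(1+c\Delta)$. Hence
\[
\frac1\Delta-c\leq\frac{1}{\Delta(1+c\Delta)}\leq\frac{h}{2\omega}.
\]
Thus $\tau_{PX}\leq2/\Delta\leq h/\omega+2c$, and Lemma \ref{lem:trace} completes the proof. \hfill$\square$

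\section{Proof of Proposition \ref{prop:recipe} and Theorem \ref{thm:lower}}\label{app:lower}

\noindent\textbf{Proof of Proposition \ref{prop:recipe}(a).}
Since $M=F^{T}CF$ is invertible, the columns of $F$ are a basis of $\cH$. It follows that $V\succ0$ and that $M+M^{T}=F^{T}F\succ0$. If $(I-bb^{T})\xi=\zeta M\xi$ with $\zeta\neq0$ and $\xi\neq0$, then $\zeta\,\xi^{H}M\xi=\|(I-bb^{T})\xi\|^{2}>0$, and so $\re\zeta>0$.

Up to sign, $v=\sqrt\varepsilon BFb$. Thus $N$ and $\tilde N$ both equal $C+O(\varepsilon)$, for every partition. Also $\tilde V=\one\one^{T}+O(\varepsilon)$ and $F^{T}\tilde VF=\varepsilon(I-bb^{T})$. Uniformly for bounded complex $\zeta$,
\[
(\one,F)^{T}(\tilde V-\varepsilon\zeta\tilde N)(\one,F)=
\begin{pmatrix}p^{2}+O(\varepsilon)&O(\varepsilon)\\ O(\varepsilon)&\varepsilon(I-bb^{T}-\zeta M)+O(\varepsilon^{2})\end{pmatrix}.
\]
The determinant divided by $\varepsilon^{p-1}$ tends to $p^{2}\det(I-bb^{T}-\zeta M)$. By Hurwitz's theorem, each nonzero root $\zeta$ of the limit is approached by numbers $\zeta_{\varepsilon}\neq0$ for which $\tilde Vx=\varepsilon\zeta_{\varepsilon}\tilde Nx$ has a solution $x\neq0$. Then $VPx=\tilde Vx\neq0$, and Proposition \ref{prop:jac} shows that $Px$ is an eigenvector of $J_{PX}$ with eigenvalue $1-\varepsilon\zeta_{\varepsilon}$. Its modulus is $1-\varepsilon\re\zeta+o(\varepsilon)$, so $\liminf\varepsilon\tau_{PX}\geq T(b)$.

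For $V$ and $N$, the same calculation has the limit $p^{2}\det(I-\zeta M)=p^{2}(1-\zeta)^{p-1}$. Hence $p-1$ eigenvalues of $J_{CD}$ equal $1-\varepsilon+o(\varepsilon)$. The remaining one tends to zero, because $\tr J_{CD}\to p-\one^{T}C^{-1}\one=p-1$. So $\varepsilon\tau_{CD}\to1$. \hfill$\square$

\medskip
We record a variant. If there is a single block and $E=\kappa V$ for a fixed $\kappa\geq1$, then $N=\tilde N=\kappa\tri(V)$. Each eigenvalue $1-t$ found above becomes $1-t/\kappa$. Hence $\varepsilon\tau_{CD}\to\kappa$ and $\liminf\varepsilon\tau_{PX}\geq\kappa T(b)$.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:recipe}(b).}
If $q<p-1$, the equations $f_{i}^{T}Cf=0$, $i\leq q$, have a nonzero solution $f\in\cH$. By \eqref{eq:C} it can be scaled so that $f^{T}Cf=1$. Appending it gives a larger triangular system and does not decrease $\Gamma$. So we may assume $q=p-1$, and we take $B=F(F^{T}F)^{-2}F^{T}$.

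Write $z=F\xi$, so that $\Gamma=\|M\xi\|^{2}/\xi^{T}M\xi$. The vector $\xi-\Gamma^{-1}M\xi$ is orthogonal to $M\xi$. It is nonzero, because $1$ is the only eigenvalue of $M$. Normalize it to obtain $b$. Then $(I-bb^{T})\xi=\Gamma^{-1}M\xi$, so $T(b)\geq\Gamma$. By part (a), we can fix $\varepsilon$ so that $E=V=\one\one^{T}+\varepsilon B$ and $w\propto Fb$ give $\tau_{CD}>2$ and $\tau_{PX}>\Gamma'\tau_{CD}$.

It remains to produce data. Let $H$ be an $n\times p$ matrix with entries $\pm1$ and $H^{T}H=nI$, and let $O$ be an orthogonal matrix whose first column is $V^{1/2}w$. The design $X=HO^{T}V^{1/2}$ has $X^{T}X=nV$ and $x_{i}^{T}w=\pm1$ for all $i$. For an integer $\nu\geq1$, take $2\nu+1$ binary observations at each $x_{i}$, with $\nu+1$ successes if $x_{i}^{T}w=1$ and $\nu$ successes otherwise. The vector $\beta^{*}=cw$ with $c=\log(1+1/\nu)$ fits every observed proportion exactly, so it is the maximum likelihood estimate.

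Since $|x_{i}^{T}\beta^{*}|=c$ for all $i$, the two information matrices of this problem are, up to a common factor, $V$ and $\kappa V$ with $\kappa=\sinh(c)/c$. As $\nu\to\infty$ we have $\kappa\to1$, and the claim follows by continuity. With a single block we may instead take $\nu=1$ and choose $\varepsilon$ using the variant above. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
By Proposition \ref{prop:recipe}(b), it suffices to find a triangular system and a vector $z$ with $\Gamma\geq\{1-O(p^{-1/3})\}p^{3}/(2\pi^{2})$. Appending a zero coordinate to all vectors preserves both the triangular property and $\Gamma$, so we may assume that $p$ is odd.

\smallskip\noindent\emph{Step 1: the form $f^{T}Cg$ on $\cH$.}
Let $U$ be the cyclic shift, $(Ug)_{i}=g_{i-1}$ with indices modulo $p$. For $g\in\cH$ we have $(I-U)Cg=g$, so the compression of $C$ to $\cH$ is $(I-U)^{-1}$. The space $\cH$ is the orthogonal sum of the $U$-invariant planes
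\[
\Pi_{l}=\operatorname{span}\big\{(\cos(2\pi lj/p))_{j},\ (\sin(2\pi lj/p))_{j}\big\},\qquad 1\leq l\leq(p-1)/2.
\]
Since $(1-e^{-\mathrm{i}\theta})^{-1}=\frac12\{1-\mathrm{i}\cot(\theta/2)\}$, we have $f^{T}Cg=\frac12f^{T}(I+K)g$ on $\cH$, where $K$ acts on $\Pi_{l}$ as $\cot(\pi l/p)$ times a quarter turn. We reserve $\Pi_{1}$ for later use, and put
\[
\cH'=\bigoplus_{l\geq2}\Pi_{l},\qquad L=\frac{p-3}{2},\qquad \kappa_{j}=\cot\frac{\pi(j+1)}{p}\quad(1\leq j\leq L).
\]

\smallskip\noindent\emph{Step 2: an embedding criterion.}
Let $q\leq2L$ be even. Let $A$ be a real $q\times q$ matrix with symmetric part $A_{s}\succ0$ and skew-symmetric part $\Omega$. The Hermitian matrix $\mathrm{i}A_{s}^{-1/2}\Omega A_{s}^{-1/2}$ has eigenvalues $\pm\kappa_{j}(A)$, where $\kappa_{1}(A)\geq\cdots\geq\kappa_{q/2}(A)\geq0$. We claim that if
\begin{equation}\label{eq:interlace}
\kappa_{j}\geq\kappa_{j}(A)\geq\kappa_{j+L-q/2}\qquad(1\leq j\leq q/2),
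\end{equation}
then there are $g_{1},\ldots,g_{q}\in\cH'$ with $g_{i}^{T}Cg_{j}=A_{ij}$.

By the theorem of \citet{Fan1957}, the interlacing inequalities \eqref{eq:interlace} imply that $Y^{H}\diag(\kappa_{j})Y=\diag\{\kappa_{j}(A)\}$ for some $L\times(q/2)$ complex matrix $Y$ with orthonormal columns. Identify $\cH'$ isometrically with $\mathbb{C}^{L}$, viewed as a real space, so that $K$ becomes $\mathrm{i}\diag(\kappa_{j})$. By the normal form of a real skew-symmetric matrix, we can likewise identify $\R^{q}$ with $\mathbb{C}^{q/2}$ so that $A_{s}^{-1/2}\Omega A_{s}^{-1/2}$ becomes $\mathrm{i}\diag\{\kappa_{j}(A)\}$. Then $Y$ defines a real isometry $Y_{0}:\R^{q}\to\cH'$ with $Y_{0}^{T}KY_{0}=A_{s}^{-1/2}\Omega A_{s}^{-1/2}$. The columns of $\sqrt2\,Y_{0}A_{s}^{1/2}$ are the required vectors.

\smallskip\noindent\emph{Step 3: the matrix to be embedded.}
For large $p$, put
\[
\eta=7p^{-1/3},\qquad\phi=p^{-2/3},\qquad\gamma=\cos\phi,
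\]
and let $q$ be the largest even integer with $q+1\leq(1-\eta)p$. Let $M=(I-\gamma Z)^{-1}$ be the $q\times q$ lower triangular matrix with entries $\gamma^{i-j}$ for $i\geq j$. Write $M_{s}$ and $\Omega$ for its symmetric and skew-symmetric parts. The identity $M^{-1}MM^{-T}=I-\gamma Z^{T}$ shows that $M_{s}\succ0$, and that for real $\kappa$ the matrix $\mathrm{i}\Omega-\kappa M_{s}$ is congruent to
\[
-\kappa I+\tfrac\gamma2\{(\kappa+\mathrm{i})Z+(\kappa-\mathrm{i})Z^{T}\}.
\]
This tridiagonal Toeplitz matrix has eigenvalues $-\kappa+\gamma\sqrt{1+\kappa^{2}}\cos\{\pi j/(q+1)\}$, $1\leq j\leq q$. In terms of the increasing function $\chi(\kappa)=\kappa/\sqrt{1+\kappa^{2}}$, we therefore have
\begin{equation}\label{eq:angles}
\chi\{\kappa_{j}(M)\}=\gamma\cos\frac{\pi j}{q+1},\qquad\text{while}\qquad\chi(\kappa_{j})=\cos\frac{\pi(j+1)}{p}.
\end{equation}

Let $h_{0}$ be the largest eigenvalue of $M_{s}$, with unit eigenvector $a$. Every entry of $M_{s}$ is at least $\gamma^{q}/2$, and $\gamma^{q}\geq1-p\phi^{2}/2$. Hence
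\begin{equation}\label{eq:h0}
h_{0}\geq q\gamma^{q}/2\geq\{1-O(p^{-1/3})\}\,p/2.
\end{equation}
Set $A=M-(1-\eta)h_{0}aa^{T}$. Its skew-symmetric part is $\Omega$, and $A_{s}\succeq\eta M_{s}$, so $\kappa_{1}(A)\leq\kappa_{1}(M)/\eta$. For $\kappa>0$, the number of $j$ with $\kappa_{j}(A)>\kappa$ is the number of positive eigenvalues of $\mathrm{i}\Omega-\kappa A_{s}$. That matrix exceeds $\mathrm{i}\Omega-\kappa M_{s}$ by a positive semi-definite matrix of rank one. Consequently
\begin{equation}\label{eq:rankone}
\kappa_{j}(A)\geq\kappa_{j}(M)\quad(j\geq1),\qquad\kappa_{j}(A)\leq\kappa_{j-1}(M)\quad(j\geq2).
\end{equation}

\smallskip\noindent\emph{Step 4: verification of \eqref{eq:interlace}.}
By \eqref{eq:angles}, $\kappa_{1}(M)\leq\cot\phi\leq p^{2/3}$. Thus $\kappa_{1}(A)\leq p/7\leq\cot(2\pi/p)=\kappa_{1}$ for large $p$. For $2\leq j\leq q/2$, the left inequality in \eqref{eq:interlace} follows from \eqref{eq:angles} and \eqref{eq:rankone} once we show that
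\[
\gamma\cos\frac{\pi(j-1)}{q+1}\leq\cos\frac{\pi(j+1)}{p}.
\]
If $\pi(j+1)/p\leq\phi$, the right side is at least $\gamma$. Otherwise $2/(j+1)<2\pi p^{-1/3}<\eta$, so that $(j-1)/(j+1)>(q+1)/p$. The angle on the left is then the larger one, and both lie in $(0,\pi/2)$.

For the right inequality in \eqref{eq:interlace}, put $\theta=(q+1)/p\leq1-\eta$ and $t=\pi/2-\pi j/(q+1)\in(0,\pi/2)$. By \eqref{eq:angles},
\[
\chi\{\kappa_{j}(M)\}=\gamma\sin t,\qquad\chi(\kappa_{j+L-q/2})=\sin(\theta t).
\]
The ratio $\sin(\theta t)/\sin t$ increases on $(0,\pi/2]$, because $t\cot t$ decreases there. It is therefore at most $\sin(\theta\pi/2)\leq\cos(\eta\pi/2)\leq\gamma$. Together with \eqref{eq:rankone}, this proves \eqref{eq:interlace}.

\smallskip\noindent\emph{Step 5: the triangular system.}
Take $g_{1},\ldots,g_{q}\in\cH'$ from Step 2 and a unit vector $g_{0}\in\Pi_{1}$. Define
\[
f_{j}=g_{j}+\sqrt{2(1-\eta)h_{0}}\;a_{j}\,g_{0},\qquad z=(I-U)g_{0}.
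\]
By Step 1, $g_{0}^{T}Cg_{0}=1/2$ and $g_{0}^{T}Cg_{j}=g_{j}^{T}Cg_{0}=0$ for $j\geq1$. Hence
\[
f_{i}^{T}Cf_{j}=A_{ij}+(1-\eta)h_{0}a_{i}a_{j}=M_{ij},
\]
and the $f_{j}$ form a triangular system. Moreover, $f_{j}^{T}Cz=f_{j}^{T}g_{0}=\sqrt{2(1-\eta)h_{0}}\,a_{j}$ and $z^{T}Cz=\|z\|^{2}/2=2\sin^{2}(\pi/p)$. By \eqref{eq:h0},
\[
\Gamma=\frac{(1-\eta)h_{0}}{\sin^{2}(\pi/p)}\geq\{1-O(p^{-1/3})\}\frac{p^{3}}{2\pi^{2}},
\]
as required. \hfill$\square$

\section{Proof of Theorem \ref{thm:cycles} and Proposition \ref{prop:intercept}}

\noindent\textbf{Proof of Theorem \ref{thm:cycles}.}
For either algorithm we have $r^{t(\delta)}\leq\delta$. Since $\log(1/r)\leq2(1-r)$ for $1/2\leq r<1$,
\begin{equation}\label{eq:tlower}
\tau\log(1/\delta)\leq2t(\delta)\qquad\text{whenever }\tau\geq2.
\end{equation}

\emph{Upper bound.} We begin with a standard one-sweep estimate. Let $e$ be real with $Pe=e$ and $\|e\|_{V}=1$, and let $d=\tilde N^{-1}\tilde Ve$. By \eqref{eq:basic},
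\[
1=(e^{T}\tilde Nd)^{2}\leq p^{2}(e^{T}De)(d^{T}Dd)\leq2hp^{2}\,d^{T}Dd,
\]
and so
\[
\|J_{PX}e\|_{V}^{2}=1-d^{T}(\tilde N+\tilde N^{T}-\tilde V)d\leq1-\frac{1}{2hp^{2}}.
\]
The first cycle maps any error into the range of $P$ without increasing its norm. Therefore
\begin{equation}\label{eq:tupper}
t_{PX}(\delta)\leq2+4hp^{2}\log(1/\delta).
\end{equation}
We bound $h$ in two ways. Since $V^{-1}N=\sum_{t\geq0}J_{CD}^{t}$ and $\|J_{CD}\|_{V}<1$,
\[
h\leq\|V^{-1}N\|_{V}\leq\frac{t_{CD}(\delta)}{1-\delta}\leq2t_{CD}(\delta).
\]
Lemma \ref{lem:trace} and \eqref{eq:tlower} give $h\log(1/\delta)\leq(p+1)t_{CD}(\delta)$. Substituting these two bounds into \eqref{eq:tupper} proves the first assertion.

\emph{Lower bound.} The matrix $A=J_{CD}^{\lceil2\tau_{CD}\rceil}$ has $V$-norm at most $1$ and spectral radius at most $e^{-2}<1/4$. For complex $\zeta$ with $|\zeta|=1/2$,
\[
\|(\zeta I-A)^{-1}\|_{V}\leq\frac{\|\zeta I-A\|_{V}^{p-1}}{|\det(\zeta I-A)|}\leq(3/2)^{p-1}4^{p}.
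\]
Cauchy's integral formula gives $\|A^{t}\|_{V}\leq6^{p}2^{-t}$, so $t_{CD}(\delta)\leq c\,\tau_{CD}\{p+\log(1/\delta)\}$ for an absolute constant $c$. By \eqref{eq:tlower} applied to PX,
\[
\frac{t_{PX}(\delta)}{t_{CD}(\delta)}\geq\frac{\tau_{PX}}{2c\,\tau_{CD}}\cdot\frac{\log(1/\delta)}{p+\log(1/\delta)}.
\]
Theorem \ref{thm:lower} now gives the second assertion. \hfill$\square$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:intercept}.}
Let $q=p-1$ and $\Pi=I-bb^{T}$. The nonzero eigenvalues of $M^{-1}\Pi$ are those of $\Pi M^{-1}$ restricted to $b^{\perp}$, where $M^{-1}=I-Z$.

For the first assertion, let $\xi_{j}=\sin(\pi j/p)$. Then $\xi\perp b$, and
\[
\{(I-Z)\xi\}_{j}=\{1-\cos(\pi/p)\}\xi_{j}+\sin(\pi/p)\cos(\pi j/p).
\]
Thus $\Pi M^{-1}\xi=\{1-\cos(\pi/p)\}\xi$.

For the second assertion, write $b=g/\|g\|$ with $g$ standard Gaussian, and put $a_{l}=g^{T}M^{l}g$. The matrix $M_{g}=M-Mgg^{T}M/a_{1}$ satisfies $M_{g}b=0$, $b^{T}M_{g}=0$ and $\Pi M^{-1}M_{g}=\Pi$. Its nonzero eigenvalues are therefore the reciprocals $\mu=1/\zeta$ of the eigenvalues in the definition of $T(b)$. Each satisfies $|\mu|^{2}=\re\mu/\re\zeta\leq T(b)\re\mu$. Summing over them,
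\begin{equation}\label{eq:twotraces}
T(b)\geq\frac{|\tr M_{g}^{2}|}{\tr M_{g}}=\frac{|qa_{1}^{2}-2a_{1}a_{3}+a_{2}^{2}|}{a_{1}(qa_{1}-a_{2})}.
\end{equation}
The variable $a_{1}$ is positive with mean $q$, and the mean of $|a_{2}|\leq\|M^{T}g\|\|Mg\|$ is at most $\tr(M^{T}M)\leq q^{2}$. So the denominator in \eqref{eq:twotraces} is $O(q^{3})$ in probability.

Condition on the component of $g$ orthogonal to $\one$. The numerator is then the modulus of a quartic polynomial in the standard Gaussian variable $\one^{T}g/\sqrt q$. Its leading coefficient is obtained by replacing $a_{l}$ with $\one^{T}M^{l}\one/q=\binom{q+l}{l+1}/q$, and is asymptotic to $q^{4}(1/36-1/24)=-q^{4}/72$. On the real line, a monic quartic has modulus at least $\theta^{4}$ outside four intervals of length $2\theta$, and these have total Gaussian probability at most $4\theta$. For large $q$ the numerator is thus at least $\theta^{4}q^{4}/100$ with probability at least $1-4\theta$. Taking $\theta=\alpha/8$, and bounding the denominator with probability $1-\alpha/2$, completes the proof. \hfill$\square$

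\begin{thebibliography}{99}

\bibitem[Delyon and Delyon(1999)]{Delyon1999}
Delyon, B. and Delyon, F. (1999). Generalization of von Neumann's spectral sets and integral representation of operators. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France} 127, 25--41.

\bibitem[Fan and Pall(1957)]{Fan1957}
Fan, K. and Pall, G. (1957). Imbedding conditions for Hermitian and normal matrices. \emph{Canadian Journal of Mathematics} 9, 298--304.

\bibitem[Fan et~al.(1955)]{Fan1955}
Fan, K., Taussky, O. and Todd, J. (1955). Discrete analogs of inequalities of Wirtinger. \emph{Monatshefte f\"ur Mathematik} 59, 73--90.

\bibitem[Friedman et~al.(2010)]{Friedman2010}
Friedman, J., Hastie, T. and Tibshirani, R. (2010). Regularization paths for generalized linear models via coordinate descent. \emph{Journal of Statistical Software} 33(1), 1--22.

\bibitem[Gaitonde and Mossel(2024)]{Gaitonde2024}
Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

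\bibitem[Henderson and Ouyang(2023)]{Henderson2023}
Henderson, N. C. and Ouyang, Z. (2023). Parameter-expanded ECME algorithms for logistic and penalized logistic regression. arXiv:2304.03904.

\bibitem[Hobert and Marchev(2008)]{Hobert2008}
Hobert, J. P. and Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. \emph{Annals of Statistics} 36, 532--554.

\bibitem[Horn and Johnson(1991)]{Horn1991}
Horn, R. A. and Johnson, C. R. (1991). \emph{Topics in Matrix Analysis}. Cambridge University Press.

\bibitem[Jaakkola and Jordan(2000)]{Jaakkola2000}
Jaakkola, T. S. and Jordan, M. I. (2000). Bayesian parameter estimation via variational methods. \emph{Statistics and Computing} 10, 25--37.

\bibitem[Leli\`evre et~al.(2013)]{Lelievre2013}
Leli\`evre, T., Nier, F. and Pavliotis, G. A. (2013). Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. \emph{Journal of Statistical Physics} 152, 237--274.

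\bibitem[Liu and Rubin(1994)]{Liu1994}
Liu, C. and Rubin, D. B. (1994). The ECME algorithm: a simple extension of EM and ECM with faster monotone convergence. \emph{Biometrika} 81, 633--648.

\bibitem[Liu et~al.(1998)]{Liu1998}
Liu, C., Rubin, D. B. and Wu, Y. N. (1998). Parameter expansion to accelerate EM: the PX-EM algorithm. \emph{Biometrika} 85, 755--770.

\bibitem[Meng(1994)]{Meng1994}
Meng, X.-L. (1994). On the rate of convergence of the ECM algorithm. \emph{Annals of Statistics} 22, 326--339.

\bibitem[Polson et~al.(2013)]{Polson2013}
Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using P\'olya--Gamma latent variables. \emph{Journal of the American Statistical Association} 108, 1339--1349.

\bibitem[Roberts and Sahu(1997)]{Roberts1997}
Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{Journal of the Royal Statistical Society, Series B} 59, 291--317.

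\bibitem[Scott and Sun(2013)]{Scott2013}
Scott, J. G. and Sun, L. (2013). Expectation-maximization for logistic regression. arXiv:1306.0040.

\bibitem[Sun and Ye(2021)]{Sun2021}
Sun, R. and Ye, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^{2})$ gap with randomized version. \emph{Mathematical Programming} 185, 487--520.

\end{thebibliography}

\end{document}
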